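# BLOCKING POLYHEDRA WITHOUT SEPARATION

Claude

*Autonomous unpublished manuscript*

## PREFACE

This note gives a short, self-contained proof of the duality theorem for blocking polyhedra, Theorem 2.1 of D. R. Fulkerson's 1968 Memorandum RM-5834-PR. The theorems below are Fulkerson's. The contribution is the proof of the first of them.

## SUMMARY

Let $A$ be a nonnegative matrix in which no row dominates a convex combination of the others, and let the rows of $B$ be the extreme points of $\{x\ge 0 \mid Ax\ge 1\}$. Fulkerson's theorem says that the same construction leads from $B$ back to $A$, and that each of the two polyhedra is the blocker of the other.

We prove this without separating hyperplanes, the Farkas lemma, or linear programming duality. The main step is to add up the constraints that are tight at an extreme point of $\{x\ge 0\mid Bx\ge 1\}$. A rescaling shows that some row of $A$ satisfies the sum with equality, and this row must be the extreme point itself. No outside result is used.

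## 1. INTRODUCTION

The paths joining two nodes of a graph determine the minimal cuts between them, and the cuts in turn determine the paths. Following Lehman's work on clutters [6], Fulkerson [5] found a geometric form of this symmetry that holds for all polyhedra

$$P(A)=\{x\in R^n \mid Ax\ge 1,\ x\ge 0\}, \tag{1.1}$$

where $A$ is a nonnegative matrix and $1=(1,\dots,1)$.

The proofs of his theorem that I know rest on two separate results. The first is a decomposition: each point of $P(A)$ dominates a convex combination of extreme points. The second is a theorem of the alternative: if $a\ge0$ and $a\cdot x\ge 1$ throughout $P(A)$, then $a$ dominates a convex combination of rows of $A$. Fulkerson takes the first as known and obtains the second from a separating hyperplane. He then makes a further calculation to show that the rows of $A$ are extreme. Schrijver [7, Sec. 9.2] relies on the decomposition theorem and the Farkas lemma. Albin, Clemens, Fernando and Poggi-Corradini [1, Theorem 3.5] quote the decomposition and strong duality for linear programs.

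The point of Sec. 2 is that the second result is not needed. The work it did is done by one paragraph, which adds some inequalities and divides by a scalar. The extremality of the rows of $A$ then requires no calculation. The decomposition is proved as well, by a short induction, so the whole argument uses only the arithmetic of an ordered field. In Sec. 3 we deduce Fulkerson's two characterizations of nondegenerate blocking pairs, again with no appeal to duality or separation.

Each device in the proof is old. Moving along a line until a new constraint becomes tight is the usual way to reach extreme points, and summing the tight constraints is the usual way to show that an extreme point is the unique minimizer of a linear form [2, Chap. 2, especially Theorem 2.3]. The rescaling is the one by which Fulkerson derives the length-width inequality *after* proving his theorem [5, Sec. 3]. Here it comes first and proves the theorem. Identifying extreme points by showing that linear forms attain their optima on a given list is familiar from Edmonds [3], where optimality is certified by dual solutions. Forsgren and Wright [4] avoid the Farkas lemma in general linear programming, by a different method based on perturbation. I have not seen the argument of Sec. 2 elsewhere.

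## 2. THE POLARITY

All matrices are nonnegative and have $n$ columns. A vector $x$ *dominates* $y$ if $x\ge y$. A matrix is *proper* if none of its rows dominates a convex combination of its other rows. This includes two *degenerate* matrices, the one with no rows and the one consisting of a single zero row. The *blocker* of a set $\mathcal P\subseteq R^n_+$ is

$$\hat{\mathcal P}=\{a\in R^n_+\mid a\cdot x\ge 1\text{ for all }x\in\mathcal P\}. \tag{2.1}$$

The *constraints* of $P(A)$ are all the inequalities in (1.1), including $x_k\ge0$. A constraint is *tight* at a point of $P(A)$ if it holds there with equality, and *slack* otherwise. A point $x\in P(A)$ is *extreme* if $x+d$ and $x-d$ both lie in $P(A)$ only when $d=0$.

**Theorem 2.1** (Fulkerson). *Let $A$ be a proper matrix with rows $a^1,\dots,a^m$. The polyhedron $\mathcal B=P(A)$ has finitely many extreme points $b^1,\dots,b^r$. Let $B$ be the matrix with these rows, and put $\mathcal A=P(B)$. Then*

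*(i) $\hat{\mathcal B}=\mathcal A$;*

*(ii) $B$ is proper, and the extreme points of $\mathcal A$ are exactly $a^1,\dots,a^m$;*

*(iii) $\hat{\mathcal A}=\mathcal B$.*

**Proof.** We first verify two standard facts about any polyhedron $\mathcal P$ of the form (1.1).

**(2.2)** *If $x$ is extreme in $\mathcal P$, and every constraint tight at $x$ is tight at $y\in\mathcal P$, then $y=x$.*

Indeed, for small $\varepsilon>0$ both points $x\pm\varepsilon(y-x)$ lie in $\mathcal P$, since tight constraints stay tight and slack ones stay slack. Thus $y=x$. In particular, an extreme point is determined by its set of tight constraints, so there are finitely many extreme points.

**(2.3)** *Every $x\in\mathcal P$ dominates a convex combination of extreme points of $\mathcal P$.*

Use induction on the number of constraints slack at $x$. If $x$ is extreme there is nothing to prove. Otherwise $x\pm d\in\mathcal P$ for some $d\neq0$, and we choose the sign so that $d$ has a negative component. The constraints tight at $x$ hold at both $x+d$ and $x-d$, so they hold with equality on the whole line through these points. The ray from $x$ in direction $d$ leaves $R^n_+$, so it has a last point $y$ in $\mathcal P$, where an additional constraint is tight. If $d\le0$, then $x\ge y$. If not, the direction $-d$ gives a point $z$ in the same way, and $x$ is a convex combination of $y$ and $z$. The induction hypothesis, applied to $y$ or to $y$ and $z$, gives (2.3).

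*Part (i).* By (2.3), a vector $a\ge 0$ satisfies $a\cdot b\ge1$ for all $b\in\mathcal B$ if and only if it does so for $b^1,\dots,b^r$. This is (i).

*Part (ii).* Each $a^i$ lies in $\mathcal A$, because each $b^j$ lies in $\mathcal B$. Let $a$ be an extreme point of $\mathcal A$. Add up the constraints of $\mathcal A$ that are tight at $a$, obtaining an inequality

$$c\cdot x\ge\gamma,\qquad\text{with } c\ge0 \text{ and } \gamma=c\cdot a\ge0. \tag{2.4}$$

Suppose that $c\cdot a^i>\gamma$ for all $i$, and choose $\delta>\gamma$ with $c\cdot a^i\ge\delta$ for all $i$. Then $c/\delta\in\mathcal B$ and $a\cdot(c/\delta)=\gamma/\delta<1$, contrary to (i). Hence $c\cdot a^i\le\gamma$ for some $i$. Since $a^i$ satisfies each of the constraints that were added, it must satisfy each with equality, and (2.2) gives $a=a^i$. So every extreme point of $\mathcal A$ is a row of $A$.

Conversely, by (2.3) each $a^i$ dominates a convex combination of extreme points of $\mathcal A$. If $a^i$ were not extreme, these would all be other rows of $A$, and $A$ would not be proper.

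Next suppose that a row $b$ of $B$ dominates a convex combination $\sum_j\alpha_jb^j$ of the other rows. If the constraint $u\cdot x\ge\beta$ of $\mathcal B$ is tight at $b$, then $u\ge 0$ gives $\beta=u\cdot b\ge\sum_j\alpha_j\,u\cdot b^j\ge\beta$. The constraint is therefore tight at each $b^j$ with $\alpha_j>0$. By (2.2) such a $b^j$ equals $b$, a contradiction. Hence $B$ is proper.

*Part (iii).* By (ii), the construction that produced $B$ from $A$ produces $A$ from $B$. So (iii) is (i) applied to $B$. ∎

We call $A$ and $B$ a *blocking pair*, disregarding the order of rows. The proof covers the two degenerate matrices, which form such a pair.

To illustrate (2.4), let $A$ have rows $(1,1,0)$, $(1,0,1)$, $(0,1,1)$. Then $B$ has these rows and also $(\frac12,\frac12,\frac12)$. The constraints of $\mathcal A$ tight at $a=(1,1,0)$ are

$$x_1+x_3\ge1,\qquad x_2+x_3\ge1,\qquad \tfrac12(x_1+x_2+x_3)\ge1,\qquad x_3\ge0.$$

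Their sum is $\frac32x_1+\frac32x_2+\frac72x_3\ge3$. On the rows of $A$ the left side takes the values $3,5,5$, which singles out the first row.

Dropping a row that dominates a convex combination of the others does not change $P(A)$. Every polyhedron (1.1) is therefore defined by a proper matrix, and so equals the blocker of its blocker. Also, $\mathcal A$ is convex and contains every vector that dominates one of its points. Hence (i), (ii) and (2.3) give

$$\hat{\mathcal B}=\mathcal A=\text{conv. hull}\,\{a^1,\dots,a^m\}+R^n_+. \tag{2.5}$$

This is the statement for which the earlier proofs call on separation or duality. Here it is a consequence of the theorem.

## 3. THE MAX-FLOW MIN-CUT AND LENGTH-WIDTH CHARACTERIZATIONS

Fulkerson's proof of his Theorem 3.1 uses linear programming duality and a second separating hyperplane. These too can be dispensed with. In this section $A$ and $B$ are any proper matrices, with rows $a^i$ and $b^j$. We exclude the two degenerate matrices so that all the minima and maxima below are finite. For $l,w\in R^n_+$ put

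$$\lambda(l)=\min_i\, a^i\cdot l,\qquad \omega(w)=\min_j\, b^j\cdot w. \tag{3.1}$$

**Theorem 3.1** (Fulkerson). *For nondegenerate proper matrices $A$ and $B$, the following are equivalent.*

*(a) $A$ and $B$ are a blocking pair.*

*(b) For all $w\in R^n_+$, $\ \max\{1\cdot y\mid y\ge0,\ yA\le w\}=\omega(w)$.*

*(c) $a^i\cdot b^j\ge1$ for all $i,j$, and $\lambda(l)\,\omega(w)\le l\cdot w$ for all $l,w\in R^n_+$.*

**Proof.** Assume (a). Any $y$ feasible in (b) satisfies $1\cdot y\le yAb^j\le w\cdot b^j$ for all $j$, so $1\cdot y\le\omega(w)$. If $\omega(w)=0$, then $y=0$ attains this bound. Otherwise $w/\omega(w)$ lies in $P(B)$, and by (2.5) it dominates a convex combination of rows of $A$. The coefficients, multiplied by $\omega(w)$, form a feasible $y$ attaining the bound. This proves (b).

Assume (b). For $w=a^i$ the $i$-th unit vector is feasible, so $\omega(a^i)\ge1$, which is the first half of (c). For arbitrary $l,w\in R^n_+$, an optimal $y$ gives

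$$\lambda(l)\,\omega(w)=\lambda(l)(1\cdot y)\le yAl\le w\cdot l.$$

Assume (c), and put $\mathcal B=P(A)$. The first half of (c) places the rows of $B$ in $\mathcal B$, so $\hat{\mathcal B}\subseteq P(B)$. The second half gives $l\cdot w\ge1$ for $l\in\mathcal B$ and $w\in P(B)$, so $P(B)\subseteq\hat{\mathcal B}$. Thus $P(B)=\hat{\mathcal B}$, and the blocker of $P(B)$ is $\mathcal B$ by Theorem 2.1. Applying that theorem to the proper matrix $B$ now shows that its rows are the extreme points of $\mathcal B$. This is (a). ∎

Since (a) is symmetric, a nondegenerate blocking pair satisfies (b) in either order.
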